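# Irrelevant Classifiers and the Stable Part of the GSD-Front

Claude

*Autonomous unpublished manuscript*

## Abstract

The GSD-front collects the classifiers of a benchmark study that are undominated under generalized stochastic dominance (GSD). Its utility functions are defined on the metric values attained in the study, so every participant helps to fix the scale on which the others are compared. We determine the consequences in three steps. (1) As a function of the set of participants, the GSD-front obeys Chernoff's contraction condition and no other law: every choice function with this property occurs, already for one cardinal metric. (2) The classifiers that survive every addition of dominated competitors form a *stable front*, which has a closed form. Ten dominated competitors suffice to expel any other classifier, whatever the numbers of metrics and data sets. (3) Up to ties, the stable front is exactly what a valid test can certify, so no test for membership in the GSD-front is both valid and consistent. We also find the number of additional data sets that expels a classifier from the front. For $s$ data sets and $z$ cardinal metrics, our formula has error $O(s^{z/(z+3)})$, and this exponent is optimal.

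## 1 Introduction

A benchmark study evaluates a finite set $\mathcal C$ of classifiers on a set $\mathcal D$ of data sets through a vector of quality metrics $\Phi:\mathcal C\times\mathcal D\to[0,1]^n$. Jansen et al. [1] summarize such a study by its *GSD-front*. One classifier dominates another if its expected utility is at least as high for every utility function that respects the order of the metric values and, for cardinal metrics, the order of their differences. The front consists of the classifiers that are not strictly dominated.

These utility functions live on the range $\Phi(\mathcal C\times\mathcal D)$. A larger range constrains them further, and the range can grow in two ways that should have no bearing on the outcome.

**A losing classifier joins the study:** Consider the following accuracies.

| | $D_1$ | $D_2$ | $D_3$ |
|---|---|---|---|
| $C_1$ | 0.90 | 0.60 | 0.60 |
| $C_2$ | 0.69 | 0.69 | 0.69 |
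| $C_3$ (guessing) | 0.50 | 0.50 | 0.50 |

Without $C_3$, the front is $\{C_1,C_2\}$. The identity favors $C_1$, while the utility with values $40,50,62$ at $0.6,0.69,0.9$ favors $C_2$. With $C_3$, every utility must satisfy
$$u(0.9)-u(0.69)>u(0.69)-u(0.5),\qquad u(0.6)-u(0.5)>u(0.69)-u(0.6).$$
Adding these inequalities gives
$$u(0.9)+2u(0.6)>3u(0.69).\tag{1}$$
Reporting the guessing baseline therefore removes $C_2$ from the front.

**A data set with a tie joins the study:** Omit $C_3$, and add one data set on which $C_1$ and $C_2$ both have accuracy $0.5$. Then (1) holds again, however little weight that data set receives.

This raises the question of the present paper: *How far can irrelevant additions change the GSD-front, and which part of it is safe from them?*

### 1.1 Our contribution

**All possible effects:** We characterize how the GSD-relation can depend on the set of participants (Theorem 1). As a consequence, the maps sending a set of participants to its GSD-front are exactly the choice functions that satisfy Chernoff's condition (Corollary 1).

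**The stable front:** We identify the classifiers that dominated competitors cannot expel. Ten such competitors suffice to expel any other classifier, and $5|\mathcal C|$ suffice to expel all others at once. The linear order is optimal (Theorem 2).

**Testing:** We determine the alternatives at which a level-$\alpha$ test for membership in the front can have power tending to one (Theorem 3). It follows that the validity and consistency asserted in [1, Theorem 3] cannot hold together for any test based on the observed metric values. The worst-case type I error of the tests in [1] tends to one (Corollary 2).

**Robustness:** We compute the number of additional data sets needed to expel a classifier, up to an error term of optimal exponent (Theorem 4).

### 1.2 Related work

Benavoli et al. [4] showed that comparisons by mean ranks depend on the other algorithms in the study. This is one of the objections to rank aggregation that motivate GSD in [2]. There, GSD is defined on a fixed space of quality vectors, so other classifiers cannot matter. Restriction to attained values appears in the test statistic of [3] and in the definition of the front in [1]. For the unrestricted space, [3] also relates GSD to comparisons of means and of ordinal marginals, and our Lemma 1 i) is of that kind. Sensitivity of leaderboards to irrelevant models is studied in [5, 6], and manipulation by benchmark-specific training in [7]. To our knowledge, the effect of irrelevant additions on the GSD-front has not been analyzed.

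Theorem 1 is a realization theorem in the tradition of McGarvey [8] and Saari [9], and the contraction condition is due to Chernoff [10]. Its proof borrows the ideas of switching networks [11] and Freiman homomorphisms [12]. Calibrating a utility by equal steps is classical in measurement theory [13]. Our impossibility result uses the rare-event argument of Bahadur and Savage [14], and our notion of breakdown follows Donoho and Huber [15]. The lower bound in Theorem 4 perturbs points that occur in no nearly tight comparison, as Ellenberg and Jain [16] do for ordinal embedding. It handles adversarial additions by a counting argument in the spirit of Erdős and Newman [17].

## 2 Decision-theoretic preliminaries

The first $z\ge1$ metrics are cardinal and the others are ordinal. We write a metric value as $x=(a,o)\in[0,1]^z\times O$. Here $O\subseteq[0,1]^{n-z}$ is a finite set containing the all-zero and all-one vectors, and it is a singleton if $z=n$. Finiteness of $O$ holds in both applications of [1] and is no restriction for finitely many data sets. Vectors are ordered componentwise. The next definition spells out the representations of the preference system of [1].

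**Definition 1.** For $Z\subseteq[0,1]^z\times O$, the set $\mathcal U_Z$ of **representations** consists of all $u:Z\to\mathbb R$ such that, for all $x_i=(a_i,o_i)\in Z$:

- **(R1)** If $x_1\ge x_2$ and $x_1\ne x_2$, then $u(x_1)>u(x_2)$.
- **(R2)** If $a_1-a_2\ge a_3-a_4\ge0$ and $o_1\ge o_3\ge o_4\ge o_2$, then $u(x_1)-u(x_2)\ge u(x_3)-u(x_4)$. Equality holds exactly when $a_1-a_2=a_3-a_4$, $o_1=o_3$ and $o_2=o_4$.

A **benchmark** consists of $\mathcal C$ with $|\mathcal C|\ge2$, a set $\mathcal D$, the metrics $\Phi$, and a random data set $T$ in $\mathcal D$. Put $\Phi_C=\Phi(C,T)$ and
$$\Delta_{C,C'}(f)=\mathbb E f(\Phi_C)-\mathbb E f(\Phi_{C'}).$$
As in [1], representations are assumed to be integrable. A **suite** is a benchmark in which $T$ is uniform on $s$ data sets.

**Definition 2.** For $C,C'\in\mathcal S\subseteq\mathcal C$, write $C\succsim_{\mathcal S}C'$ if $\Delta_{C,C'}(u)\ge0$ for all $u\in\mathcal U_{\Phi(\mathcal S\times\mathcal D)}$. The strict part is $\succ_{\mathcal S}$. The **GSD-front** $\operatorname{gsd}(\mathcal S)$ is the set of $\succ_{\mathcal S}$-undominated members of $\mathcal S$.

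Thus $\operatorname{gsd}(\mathcal S)$ is the front that Definitions 5 and 6 of [1] assign to a study with participants $\mathcal S$. For a suite, it is their $0$-empirical GSD-front.

## 3 GSD under irrelevant classifiers

A new participant cannot undo a comparison between existing ones. Our first theorem says that this is the only constraint. All proofs are in the appendix.

**Theorem 1.** *For each nonempty $\mathcal S\subseteq\mathcal C$, let $Q_{\mathcal S}$ be a preorder on $\mathcal S$ with strict part $P_{\mathcal S}$. There is a suite with ${\succsim_{\mathcal S}}=Q_{\mathcal S}$ for all $\mathcal S$ if and only if*
$$Q_{\mathcal S}\subseteq Q_{\mathcal S'}\quad\text{and}\quad P_{\mathcal S}\subseteq P_{\mathcal S'}\qquad\text{whenever }\mathcal S\subseteq\mathcal S'.\tag{2}$$
*The suite can be chosen to have a single cardinal metric, with every classifier attaining the values $0$ and $1$.*

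A **choice function** $F$ assigns a nonempty subset $F(\mathcal S)\subseteq\mathcal S$ to each nonempty $\mathcal S\subseteq\mathcal C$. It satisfies **Chernoff's condition** if $F(\mathcal S')\cap\mathcal S\subseteq F(\mathcal S)$ whenever $\mathcal S\subseteq\mathcal S'$.

**Corollary 1.** *i) A choice function equals $\mathcal S\mapsto\operatorname{gsd}(\mathcal S)$ for some suite if and only if it satisfies Chernoff's condition.*

*ii) A relation on $\mathcal C$ equals $\{(C,C'):C\succ_{\{C,C'\}}C'\}$ for some suite if and only if it is acyclic.*

**Remark 1.** By Theorem 1, one classifier that is dominated by all others can turn complete incomparability into any prescribed partial order. One might avoid this by comparing each pair on its own values, as the test statistic of [1] does after adjoining $0$ and $1$. Corollary 1 ii) shows that transitivity is then lost.

We now turn to the part of the front that cannot be affected. Let $\mathcal G$ be the finite set consisting of the $z$ cardinal coordinate functions and the indicators $\mathbb 1\{o\in M\}$, where $M$ runs through the upper sets of $O$ other than $\emptyset$ and $O$.

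**Definition 3.** Write $C\unrhd C'$ if $\Delta_{C,C'}(f)\ge0$ for all $f\in\mathcal G$, and denote the strict part by $\rhd$. The **stable front** $\operatorname{stab}(\mathcal C)$ is the set of $\rhd$-undominated classifiers. The **margin** of $C$ is
$$\gamma(C)=\min_{C'\ne C}\ \max_{f\in\mathcal G}\ \Delta_{C,C'}(f).$$

The relation $\unrhd$ requires dominance in mean for each cardinal metric and first-order stochastic dominance for the vector of ordinal metrics. We have $\gamma(C)>0$ exactly when $C$ is in the stable front and no other classifier is $\unrhd$-equivalent to it.

An **enlargement** $\mathcal C^+\supseteq\mathcal C$ of a suite adds classifiers with arbitrary metric values on the same data sets. It is **irrelevant** if $\operatorname{gsd}(\mathcal C^+)\subseteq\mathcal C$.

**Theorem 2.** *i) In every suite, each member of $\operatorname{stab}(\mathcal C)$ lies in the GSD-front of every irrelevant enlargement. Each other classifier is excluded from the front by some irrelevant enlargement with at most ten new classifiers.*

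*ii) Every suite has an irrelevant enlargement with at most $5|\mathcal C|$ new classifiers such that $\succsim_{\mathcal C^+}$ agrees with $\unrhd$ on $\mathcal C$. In particular, $\operatorname{gsd}(\mathcal C^+)=\operatorname{stab}(\mathcal C)$.*

*iii) For all $c\ge2$ and $s\ge8$, there is a suite with $c$ classifiers, $s$ data sets and one cardinal metric in which $\operatorname{gsd}(\mathcal C^+)=\operatorname{stab}(\mathcal C)$ requires more than $c/8$ new classifiers.*

**Remark 2.** By Lemmas 1 and 2 below, $\unrhd$ is also the relation obtained from representations of the whole space $[0,1]^z\times O$. It ignores the dependence between cardinal and ordinal metrics. Whatever such dependence contributes to the GSD-front of a suite can therefore be erased by dominated competitors.

## 4 Statistical testing

The second effect in the introduction matters for inference, because a sample can miss the data sets that determine the range.

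### 4.1 What a test can certify

Fix $\mathcal C$, $z$, $O$, a classifier $C\in\mathcal C$ and $\alpha\in(0,1)$. Call a benchmark **regular** if it meets the assumptions of [1, Theorem 3]: the relation $\succsim_{\mathcal C}$ is antisymmetric, and the upper level sets of the representations have finite VC dimension.

A **test** is a measurable $[0,1]$-valued function $\psi$ of the metric values of all classifiers on i.i.d. copies $T_1,\dots,T_s$ of $T$. It has **level $\alpha$** if $\mathbb E\psi\le\alpha$ in every regular benchmark satisfying
$$H_0:\ C\notin\operatorname{gsd}(\mathcal C).$$
Let $\hat\gamma(C)$ denote the margin of $C$ in the observed suite.

**Theorem 3.** *i) For every $s$, every level-$\alpha$ test satisfies $\mathbb E\psi\le\alpha$ in every regular benchmark with $\gamma(C)\le0$, even if $C\in\operatorname{gsd}(\mathcal C)$.*

*ii) Let $k\ge0$. The test that rejects when*
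$$\hat\gamma(C)>\sqrt{\frac{2\log(|\mathcal G|/\alpha)}{s}}+\frac{2k}{s}\tag{3}$$
*has level $\alpha$, even if the results on $k$ sampled data sets are replaced arbitrarily. Its power tends to one whenever $\gamma(C)>\limsup_{s\to\infty}4k/s$.*

Taking $k=0$ shows that membership in the front can be certified with power tending to one if and only if $\gamma(C)>0$. The test in ii) is elementary, and its role is to show that the boundary in i) is exact.

### 4.2 Robustness under additional data sets

For a suite, let $\kappa(C)$ be the least number of data sets that must be appended to exclude $C$ from the GSD-front. Their metric values may be chosen freely in $[0,1]^z\times O$. Write $t_+=\max(t,0)$.

**Theorem 4.** *i) For every suite and every integer $L\ge1$,*
$$\gamma(C)_+\,s\ \le\ \kappa(C)\ \le\ \bigl(\gamma(C)+2L^{-3}\bigr)_+\,s+3|O|(L+1)^z+1 .$$
*Consequently,*
$$\kappa(C)=\gamma(C)_+\,s+O\bigl(s^{z/(z+3)}\bigr),$$
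*with a constant depending only on $z$ and $|O|$.*

*ii) For each $z$ there is $c_z>0$ such that, for all large $s$, some suite with two classifiers and $n=z$ has $\gamma(C)<0$ and*
$$\kappa(C)\ge c_z\,s^{z/(z+3)}(\log s)^{-3/(z+3)}.$$

Outside the stable front, a vanishing share of additional data sets thus always suffices. With one cardinal metric, as in both applications of [1], the number is $O(s^{1/4})$.

## 5 An illustration

Return to the benchmark of the introduction with $\mathcal C=\{C_1,C_2\}$. It is regular, $C_2$ lies in its GSD-front, and $\gamma(C_2)=-0.01$. By Theorem 3, no level-$\alpha$ test certifies $C_2$ with probability above $\alpha$, at any sample size. The tests of [1] do certify it, which has the following consequence.

**Corollary 2.** *For two classifiers and one cardinal metric, no sequence of level-$\alpha$ tests is consistent at all regular alternatives. For the unregularized static GSD-test of [1], the supremum of the type I error over regular benchmarks with four data sets tends to one as $s\to\infty$. The same holds for its robustified version with any $k\le s/100$.*

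For two classifiers, the dynamic test of [1] coincides with the static one. The validity proof in [1] takes the level of the pairwise permutation tests as given. However, their statistic minimizes over representations of the *observed* values, and these need not extend to the range that defines $H_0$.

## 6 Concluding remarks

**Summary:** Irrelevant classifiers can affect the GSD-front in every way that Chernoff's condition permits. Up to ties, three requirements select the same part of the front: surviving dominated competitors, being certifiable by a valid test, and withstanding a positive share of additional data sets. This suggests reporting the stable front and its margins alongside the GSD-front.

**Limitations and future research:** Our constructions are worst-case, and we make no claim about the empirical findings of [1]. Theorem 3 i) concerns finite-sample level when the range of $\Phi$ is unknown. It does not rule out pointwise asymptotic level, or tests that are given the range. The best constants in Theorem 2 and the logarithmic factor in Theorem 4 remain open.

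## A Mathematical background

Write $\sigma(x)=\sum_{j\le n}x_j$. Every $f\in\mathcal G$ has $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$. A function $w\cdot a+g(o)$ with $w\ge0$, $g$ increasing and $g(0)=0$ is a nonnegative combination of members of $\mathcal G$, as one sees by decomposing $g$ along its upper level sets.

### A.1 Basic properties of representations

**Lemma 1.** *i) $C\succsim_{\mathcal S}C'$ implies $C\unrhd C'$.*

*ii) In a suite, $C\succ_{\mathcal S}C'$ implies $\Delta_{C,C'}(u)>0$ for every $u\in\mathcal U_{\Phi(\mathcal S\times\mathcal D)}$. It also implies $C\rhd C'$.*

*iii) If $n=z=1$, then $u\in\mathcal U_Z$ if and only if, for all $x_1,\dots,x_4\in Z$,*
$$\operatorname{sgn}\bigl(u(x_1)-u(x_2)-u(x_3)+u(x_4)\bigr)=\operatorname{sgn}(x_1-x_2-x_3+x_4).$$

**Proof.** i) If $w$ has positive entries and $g$ is strictly increasing, then $w\cdot a+g(o)$ satisfies (R1) and (R2). So $f+\varepsilon\sigma$ is a representation for $f\in\mathcal G$ and $\varepsilon>0$. Let $\varepsilon\to0$.

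ii) Some representation $u_0$ has $\Delta_{C,C'}(u_0)>0$. The representations are defined by finitely many homogeneous linear equations and strict inequalities. Hence $u-tu_0$ is a representation for small $t>0$, which gives $\Delta_{C,C'}(u)\ge t\Delta_{C,C'}(u_0)>0$. Taking $u=\sigma$ shows that $\Delta_{C,C'}(f)>0$ for some $f\in\mathcal G$. Together with i), this gives $C\rhd C'$.

iii) The condition implies (R1) and (R2). Conversely, it follows from (R2) if $x_1-x_2$ and $x_3-x_4$ are both nonnegative or both nonpositive, and from (R1) otherwise. $\square$

### A.2 A small set that calibrates all utilities

For $L\ge1$, let $G_k=L^{-k}\{0,\dots,L\}^z$ and $R_L=(G_1\cup G_2\cup G_3)\times O$. This set contains $\mathbf 0$ and $\mathbf 1$ and has at most $3|O|(L+1)^z$ elements.

**Lemma 2.** *Let $R_L\subseteq Z$, and let $u\in\mathcal U_Z$ satisfy $u(\mathbf 0)=0$ and $u(\mathbf 1)=1$. Then some $f$ in the convex hull of $\mathcal G$ satisfies $|u-f|\le L^{-3}$ on $Z$.*

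**Proof.** Put $w_j=u(e_j,0)$, where $e_j$ is the $j$th unit vector, and $f(a,o)=w\cdot a+u(0,o)$. Fix $o\in O$. By (R2), $u(e_j,o)-u(e_j,0)=u(0,o)-u(0,0)$, so $u(e_j,o)-u(0,o)=w_j$.

Again by (R2), all steps of size $L^{-k}e_j$ between points with ordinal part $o$ have the same utility increment. In $G_k$, exactly $L$ such steps lead from $0$ to $L^{1-k}e_j$. By induction on $k$, the increment is $w_jL^{-k}$. Hence $u=f$ on $R_L$. In particular $f(\mathbf 1)=1$, so $f$ lies in the convex hull of $\mathcal G$ and $\sum_jw_j\le1$.

Let $(a,o)\in Z$ and $p=\lfloor La\rfloor/L\in G_1$. Round $a-p$ down and up to multiples of $L^{-3}$, obtaining $t^-$ and $t^+$ in $[0,1/L]^z$. Each $t\in\{t^-,t^+\}$ equals $q-q'$, where $q=\lceil L^2t\rceil/L^2\in G_2$ and $q'=q-t\in G_3$. Comparing the pair $(a,o),(p,o)$ with $(q,o),(q',o)$ by (R2) yields
$$w\cdot t^-\le u(a,o)-u(p,o)\le w\cdot t^+ .$$
The same interval contains $w\cdot(a-p)$, and its length is at most $L^{-3}$. $\square$

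### A.3 Points that no small set calibrates

Consider a list consisting of points $x_1,\dots,x_N$ followed by a list $Y$ of further points. Call $x_t$ **$\eta$-tied** if there are entries $y_1,\dots,y_4$, repetitions allowed, such that $\|y_1-y_2-y_3+y_4\|_\infty\le\eta$ and the entry $x_t$ has nonzero net coefficient in this expression.

**Lemma 3.** *Fix $z$ and a sufficiently small $c_0>0$. For large $N$, put $\eta=c_0N^{-3/z}$ and $M=\lfloor c_0N/\log N\rfloor$. There are $x_1,\dots,x_N\in[0,\frac12]^z$ such that, for every list $Y$ of at most $M$ points of $[0,1]^z$, at most $N/2$ of the $x_t$ are $2\eta$-tied.*

**Proof.** Pad $Y$ to length $M$ and round its entries down to multiples of $\eta$. Points that were $2\eta$-tied are then $6\eta$-tied. It thus suffices to treat such grid lists with tolerance $6\eta$.

Fix a grid list and draw the $x_t$ independently and uniformly. Call $t$ a *hit* if $x_t$ is $6\eta$-tied using only $x_1,\dots,x_t$ and $Y$. Given the earlier points, there are at most $4(2N)^3$ relevant expressions, and each confines $x_t$ to a cube of side at most $12\eta$. The conditional probability of a hit is therefore at most $32(24c_0)^z$, which is at most $2^{-32}$ for small $c_0$. A union bound over sets of indices gives
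$$\Pr(\text{at least }N/16\text{ hits})\le2^N(2^{-32})^{N/16}=2^{-N}.$$

Suppose more than $N/2$ points are tied, and relabel the $x_t$ uniformly at random. With probability at least $1/4$, a given tied point comes last among the $x$'s in its witnessing expression. The expected number of hits is then at least $N/8$. As there are at most $N$ hits, there are at least $N/16$ with probability at least $1/16$. By exchangeability,
$$\Pr(\text{more than }N/2\text{ points are tied})\le16\cdot2^{-N}.$$
For large $N$, there are at most $(1+1/\eta)^{zM}\le e^{4c_0N}$ grid lists. A union bound over them completes the proof, provided $c_0\le1/8$. $\square$

## B Proofs

### B.1 Proof of Theorem 1

Representations of a larger range restrict to representations of a smaller one. This gives the first inclusion in (2), and together with Lemma 1 ii) it gives the second. For the converse, assume (2).

**Step 1: A network.** Call $h:\mathcal S\to\mathbb R$ a *score* for $Q_{\mathcal S}$ if $h(C)\ge h(C')$ for all $(C,C')\in Q_{\mathcal S}$, with strict inequality on $P_{\mathcal S}$. One score is $h(C)=|\{C':(C,C')\in Q_{\mathcal S}\}|$. If $(C,C')\notin Q_{\mathcal S}$, adding a large multiple of the indicator of $\{C'':(C'',C')\in Q_{\mathcal S}\}$ gives a score with $h(C)<h(C')$. So $(C,C')\in Q_{\mathcal S}$ if and only if $h(C)\ge h(C')$ for all scores.

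Build a directed graph with vertex set $V\supseteq\mathcal C$ as follows. For each triple $(\mathcal S,C,C')$ with $(C,C')\in Q_{\mathcal S}$ and $C\neq C'$, insert a path of length $|\mathcal S|$ from $C$ to $C'$ with new interior vertices. Label its edges bijectively by the members of $\mathcal S$. For $h:V\to\mathbb R$ and an edge $e=(v,v')$, put $\partial h(e)=h(v)-h(v')$.

Fix a score $w$ for $Q_{\mathcal C}$ and interpolate it linearly along each path. By (2), both strictness and indifference persist in larger sets. So $\partial w$ is positive along the path of $(\mathcal S,C,C')$ if $(C,C')\in P_{\mathcal S}$, and zero along it otherwise. Call $h:V\to\mathbb R$ *$\mathcal S$-compatible* if $\operatorname{sgn}\partial h(e)=\operatorname{sgn}\partial w(e)$ for all edges with label in $\mathcal S$.

*Claim A. The restrictions to $\mathcal S$ of the $\mathcal S$-compatible functions are exactly the scores for $Q_{\mathcal S}$.*

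Summing along the paths of the triples $(\mathcal S,C,C')$ shows that each restriction is a score. Conversely, extend a score arbitrarily to $\mathcal C$, and consider the path of a triple $(\mathcal S',C,C')$. If $\mathcal S'\subseteq\mathcal S$, interpolate linearly, which gives the right signs by (2). Otherwise, some edge of the path has its label outside $\mathcal S$. Give all other edges the increments of $w$ and let this edge absorb the remainder. This proves the claim.

**Step 2: Formal metric values.** Take the real vector space whose basis consists of the symbols
$$\omega,\qquad b_{v,i}\ \ (v\in V,\ 1\le i\le4),\qquad r_{e,i}\ \ (e\text{ an edge},\ 1\le i\le3).$$
For $v\in V$, $e=(v,v')$ and $1\le i\le4$, define
$$\beta_v=\sum_{i=1}^4b_{v,i},\qquad r_{e,4}=-r_{e,1}-r_{e,2}-r_{e,3},\qquad q_{e,i}=r_{e,i}+b_{v,i}-b_{v',i}.$$
Then $\sum_iq_{e,i}=\beta_v-\beta_{v'}$. Let $K$ be the span of all differences $\beta_v-\beta_{v'}$ with $v,v'\in V$. Put
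$$X_C=\{0,\pm\omega\}\cup\{\pm b_{v,i}:v\in V,\ i\le4\}\cup\{\pm r_{e,i},\pm q_{e,i}:e\text{ has label }C,\ i\le4\}$$
and $X_{\mathcal S}=\bigcup_{C\in\mathcal S}X_C$.

*Claim B. If a sum of four elements of $X_{\mathcal S}$ lies in $K\setminus\{0\}$, then its summands are, up to a common sign, $q_{e,1},\dots,q_{e,4}$ for an edge $e$ with label in $\mathcal S$.*

For each $i\le4$, a nonzero element of $K$ involves at least two symbols $b_{v,i}$. An element of $X_{\mathcal S}$ involves $b$-symbols of at most one index $i$, and only the $\pm q_{e,i}$ involve two. So the summands are $\pm q_{e_i,i}$ for $i=1,\dots,4$, and their $r$-parts must cancel. Different edges use disjoint symbols, and the only linear relation among $r_{e,1},\dots,r_{e,4}$ is that they sum to zero. Hence all four edges and all four signs agree, as claimed.

**Step 3: Numerical metric values.** Choose a linear functional $\theta_0$ that vanishes on $K$, satisfies $|\theta_0(x)|<\theta_0(\omega)$ on $X_{\mathcal C}\setminus\{\pm\omega\}$, and is nonzero on every four-term sum from $X_{\mathcal C}$ that lies outside $K$. Among the functionals vanishing on $K$, the second condition defines a nonempty open set and the third removes finitely many hyperplanes, so $\theta_0$ exists. Scale it so that $\theta_0(\omega)=1/2$.

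For $h:V\to\mathbb R$, let $\theta_h$ agree with $\theta_0$ on the basis, except that $\theta_h(b_{v,i})=\theta_0(b_{v,i})+h(v)/4$. Then
$$\theta_h(\beta_v-\beta_{v'})=h(v)-h(v').\tag{4}$$
For small $h$, we have $|\theta_h|\le1/2$ on $X_{\mathcal C}$, and $\theta_h$ has the sign of $\theta_0$ on all four-term sums outside $K$. Scale $w$ to be small in this sense, and put $p(x)=1/2+\theta_w(x)\in[0,1]$. The map $p$ is injective on $X_{\mathcal C}$: for $x\ne x'$, Claim B shows that $x+(-x')+0+0\notin K$.

Give classifier $C$ the following list of metric values. Take $p(x)$ once for each $x\in X_C$, then $p(b_{C,1}),\dots,p(b_{C,4})$ once more, and pad with $1/2$ to a common length $s$. The list contains $p(-\omega)=0$ and $p(\omega)=1$. The range for participants $\mathcal S$ is $p(X_{\mathcal S})$.

**Step 4: The representations.** Normalize a representation $u$ of $p(X_{\mathcal S})$ by $u(1/2)=0$, and put $\tilde u=u\circ p$. Since $p(x)+p(-x)=2p(0)$, Lemma 1 iii) shows that $\tilde u$ is odd. By the same lemma, normalized representations correspond exactly to the functions $\tilde u$ with
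$$\operatorname{sgn}\sum_{j=1}^4\tilde u(x_j)=\operatorname{sgn}\theta_w\Bigl(\sum_{j=1}^4x_j\Bigr)\qquad\text{for all }x_1,\dots,x_4\in X_{\mathcal S}.\tag{5}$$
Put $h_u(v)=\sum_i\tilde u(b_{v,i})$. As $X_C$ is symmetric, the total utility of $C\in\mathcal S$ is $h_u(C)$.

Let $e=(v,v')$ have its label in $\mathcal S$. By (5),
$$\sum_i\tilde u(r_{e,i})=0\qquad\text{and}\qquad\tilde u(q_{e,i})=\tilde u(r_{e,i})+\tilde u(b_{v,i})-\tilde u(b_{v',i}).$$
Thus $\partial h_u(e)=\sum_i\tilde u(q_{e,i})$, which has the sign of $\partial w(e)$ by (4) and (5). So $h_u$ is $\mathcal S$-compatible.

Conversely, let $h$ be $\mathcal S$-compatible and scaled to be small. Then $\tilde u=\theta_h$ satisfies (5). For sums outside $K$ this follows from smallness, for the sum $0$ from linearity, and for sums in $K\setminus\{0\}$ from Claim B and (4). By (4), $h_u-h$ is constant.

By Claim A, the vectors of total utilities on $\mathcal S$ are therefore exactly the scores for $Q_{\mathcal S}$, up to positive affine transformations. Hence ${\succsim_{\mathcal S}}=Q_{\mathcal S}$. $\square$

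### B.2 Proof of Corollary 1

Necessity in both parts follows from (2).

i) Given $F$, enumerate $\mathcal C=\{C_1,\dots,C_c\}$ so that $C_i\in F(\{C_i,\dots,C_c\})$ for each $i$. By Chernoff's condition, the first member of any $\mathcal S$ lies in $F(\mathcal S)$. Put
$$P_{\mathcal S}=\{(C_i,C_j)\in\mathcal S^2:i<j,\ C_j\notin F(\mathcal S)\}.$$
This is a strict partial order whose undominated set is $F(\mathcal S)$. By Chernoff's condition, it increases with $\mathcal S$. Apply Theorem 1 to the reflexive closures.

ii) Given an acyclic relation, let $Q_{\mathcal S}$ be reachability within $\mathcal S$. These partial orders satisfy (2), and on two-element sets their strict parts are the given relation. $\square$

### B.3 Proof of Theorem 2

Let $C\in\operatorname{stab}(\mathcal C)$. If $C$ were outside the front of an irrelevant enlargement, it would be strictly dominated by a member $C'$ of that front. Then $C'\in\mathcal C$, and Lemma 1 ii) gives $C'\rhd C$, a contradiction. For the rest of i) and ii), assume $s\ge2$, since for $s=1$ both $\succsim$ and $\unrhd$ are the componentwise order.

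**Five companions.** Let $C$ have the values $(a_i,o_i)$, $i\le s$, and put $m=\lceil\log_2s\rceil$. Start with the list $A_0=(a_1,\dots,a_s)$. For $j<m$, obtain $H_j$ by halving each entry of $A_j$. Obtain $A_{j+1}$ by adding the entries of $H_j$ in pairs, keeping an unpaired entry unchanged. All entries lie in $[0,1]^z$, the list $A_j$ has length $\lceil s/2^j\rceil$, and $A_m$ consists of the single point $a_C=2^{-m}\sum_ia_i$.

The *companions* of $C$ are five classifiers with ordinal part $0$. Their cardinal parts are as follows, padded with zeros to length $s$:

- the first takes the entries of $A_0$;
- the second takes the entries of $H_0$;
- the third takes the $s-1$ sums formed in the construction;
- the last two share the at most $s+m\le2s$ entries of $H_1,\dots,H_{m-1}$.

Consider any enlargement containing the companions. Its range contains $\mathbf 0$. Let $u$ be a representation with $u(\mathbf 0)=0$, and put $v(a)=u(a,0)\ge0$ and $S_C=\sum_iv(a_i)$. By (R2), $v(a+a')=v(a)+v(a')$ whenever the three points occur. So $v$ sums to $2^{-j-1}S_C$ over each of $H_j$ and $A_{j+1}$. In particular,
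$$S_C=2^m\,v(a_C).\tag{6}$$

The first companion has total utility $S_C$, and each of the others has at most $(1-2^{-m})S_C$. The total utility of $C$ is at least $S_C$, with equality only if all $o_i=0$. Also, $S_C=0$ only if all $a_i=0$. Thus each companion is either strictly dominated by $C$ or an exact copy of $C$. We omit the copies, which does not change the range.

**Parts i) and ii).** Suppose $C\unrhd C'$ and the companions of both are present. Let $C'$ have the values $(a_i',o_i')$. Every upper set of $O$ contains at least as many $o_i$ as $o_i'$. Applied to the upper set generated by a subfamily of the $o_i'$, this is the condition of Hall's marriage theorem. We can therefore reindex so that $o_i\ge o_i'$ for all $i$. By (R2),
$$u(a_i,o_i)-v(a_i)\ge u(a_i',o_i')-v(a_i').$$
Summing, and using (6) and $a_C\ge a_{C'}$, we get
$$s\,\Delta_{C,C'}(u)\ge2^m\bigl(v(a_C)-v(a_{C'})\bigr)\ge0 .$$
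With Lemma 1 i), this shows that GSD agrees with $\unrhd$ on all classifiers whose companions are present. Adding the companions of every classifier proves ii). If $C'\rhd C$, adding those of $C$ and $C'$ expels $C$, which completes i).

**Part iii).** Choose a $c\times s$ table with entries in $(0,1)$ and equal row sums. Require that the first $s-1$ entries of all rows, together with the common sum, are linearly independent over $\mathbb Q$. Increase one entry in the row of $C_1$ by a small $\varepsilon>0$. The stable front is then $\{C_1\}$.

Suppose that, along a sequence $\varepsilon\to0$, the GSD-front can be made equal to $\{C_1\}$ by adding $t$ classifiers. View the enlarged table as a vector $y_\varepsilon\in[0,1]^{(c+t)s}$, and consider all linear forms $\ell(y)=y_i-y_j-y_k+y_l$. Along a subsequence, $y_\varepsilon$ converges to some $y_0$ and the set $\mathcal L=\{\ell:\ell(y_\varepsilon)\ge0\}$ is constant. For $C\in\mathcal C\setminus\{C_1\}$, let $\lambda_C$ be the linear form giving the row sum of $C_1$ minus that of $C$.

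Let $y$ satisfy $\ell(y)\ge0$ for all $\ell\in\mathcal L$, and let $\delta>0$. If $\ell(y_\varepsilon)=0$, then both $\ell$ and $-\ell$ lie in $\mathcal L$. Hence every form has the same sign at $y+\delta y_\varepsilon$ as at $y_\varepsilon$. By Lemma 1 iii), $y+\delta y_\varepsilon$ is the table of utilities of a representation. Since $C_1$ dominates $C$, letting $\delta\to0$ gives $\lambda_C(y)\ge0$.

By Farkas' lemma, $\lambda_C$ is a nonnegative combination of forms in $\mathcal L$. These are nonnegative at $y_0$, while $\lambda_C(y_0)=0$. So every form used vanishes at $y_0$.

The entries of $y_0$ span a $\mathbb Q$-vector space of dimension at least $cs-c+1$. The integer forms vanishing at $y_0$ thus have rank at most $ts+c-1$. A basis chosen among the forms used involves at most $4(ts+c-1)$ cells. Its span contains all $\lambda_C$, which together involve $cs$ cells. Therefore
$$t\ge\frac c4-\frac{c-1}s>\frac c8 .$$
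It follows that the suite has the asserted property for all sufficiently small $\varepsilon$. $\square$

### B.4 Proof of Theorem 3

i) Since $\gamma(C)\le0$, some $C'\ne C$ satisfies $C'\unrhd C$. Fix $\delta\in(0,1)$ and choose $L$ with $2L^{-3}<\delta/2$. Define a new benchmark as a mixture of three parts:

- with probability $1-\delta$, draw from the given benchmark;
- with probability $\delta/2$, draw $x$ uniformly from $R_L$ and use a new data set on which all classifiers have value $x$;
- with probability $\delta/2$, use a new data set $D^*$ on which $C'$ has value $\mathbf 1$ and $C$ has value $\mathbf 0$.

By Lemma 2, every representation of the new range with $u(\mathbf 0)=0$ and $u(\mathbf 1)=1$ satisfies
$$\Delta_{C',C}(u)\ge\delta/2-2L^{-3}>0 .$$
So $H_0$ holds in the new benchmark.

The mean of the first metric is now strictly larger for $C'$ than for $C$. Choose the values of the other classifiers on $D^*$ so that all means of this metric are distinct. Lemma 1 i) then gives antisymmetry. New representations restrict to old ones, and only finitely many points were added. Hence integrability persists, and the VC dimension grows by at most the number of added points. The new benchmark is therefore regular.

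Write $\mathbb E'$ for expectation in the new benchmark. All $s$ draws come from the first part with probability $(1-\delta)^s$, so
$$\alpha\ge\mathbb E'\psi\ge(1-\delta)^s\,\mathbb E\psi .$$
Let $\delta\to0$.

ii) Under $H_0$, Lemma 1 i) gives $C'\ne C$ with $C'\unrhd C$. For each $f\in\mathcal G$, the variables $f(\Phi(C,T_i))-f(\Phi(C',T_i))$ are i.i.d. in $[-1,1]$ with nonpositive mean. By Hoeffding's inequality, their average exceeds $t>0$ with probability at most $e^{-st^2/2}$. Replacing $k$ observations changes each average by at most $2k/s$. A union bound over $\mathcal G$ shows that (3) has probability at most $\alpha$.

Without replacements, $\hat\gamma(C)\to\gamma(C)$ almost surely by the law of large numbers. Replacements lower $\hat\gamma(C)$ by at most $2k/s$, which proves the claim about power. $\square$

### B.5 Proof of Theorem 4

i) An appended data set lowers the total advantage of $C$ over a competitor, measured by any $f\in\mathcal G$, by at most one. After fewer than $\gamma(C)s$ additions, the margin is still positive. By Lemma 1 i), $C$ is then still in the front.

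For the upper bound, let $C'$ attain the minimum in $\gamma(C)$. For each $x\in R_L$, append a data set on which all classifiers have value $x$. Also append
$$k=\bigl\lfloor(\gamma(C)+2L^{-3})_+\,s\bigr\rfloor+1$$
data sets on which $C'$ has value $\mathbf 1$ and all others have value $\mathbf 0$. Let $u$ be a representation of the new range with $u(\mathbf 0)=0$ and $u(\mathbf 1)=1$. By Lemma 2, the total advantage of $C$ over $C'$ on the original data sets is at most $(\gamma(C)+2L^{-3})s<k$. On the appended data sets, $C'$ gains exactly $k$. So $C'$ strictly dominates $C$. The asymptotic formula follows by taking $L=\lceil s^{1/(z+3)}\rceil$.

ii) Put $N=\lceil(s\log s)^{z/(z+3)}\rceil$, so that $N\le s$ for large $s$. Take $\eta$, $M$ and $x_1,\dots,x_N$ from Lemma 3. Let $C$ take only the values $x_t$, each at least $\lfloor s/N\rfloor\ge s/(2N)$ times, and let $\bar x$ be its mean. Let $C'$ have the constant value $\bar x+\frac{\eta}{8z}\mathbf 1$. Then $\gamma(C)<0$.

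Append any $k$ data sets, where $2k+1\le M$ and $k<\eta s/(8z)$. Let $Y$ list their $2k$ metric values and the constant value of $C'$. Call $x_t$ *loose* if it is not $2\eta$-tied. At least $N/2$ points are loose. A loose point differs from every other entry $y$ of the list, since otherwise $x_t-y-y+y=0$ would tie it. Let $v$ be the indicator of the loose points, and put $u=\sigma+\eta v$.

We check that $u$ is a representation of the new range. Let $d=y_1-y_2-y_3+y_4\ge0$ for points $y_i$ of that range. Then
$$u(y_1)-u(y_2)-u(y_3)+u(y_4)=\|d\|_1+\eta\bigl(v(y_1)-v(y_2)-v(y_3)+v(y_4)\bigr).$$
The bracket is at least $-2$, so the expression is positive if $\|d\|_\infty>2\eta$. Otherwise, every loose point has net coefficient zero, and the bracket vanishes. In both cases the expression is nonnegative, and it is zero exactly when $d=0$. This gives (R2), and taking $y_3=y_4$ gives (R1).

Classifier $C$ takes a loose value on at least $s/4$ data sets. Its total advantage over $C'$ under $u$ is therefore at least
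$$\frac{\eta s}{4}-\frac{\eta s}{8}-zk>0 .$$
So $C$ remains in the front, and $\kappa(C)\ge\min\{(M-1)/2,\ \eta s/(8z)\}$. Both terms have order $s^{z/(z+3)}(\log s)^{-3/(z+3)}$. $\square$

### B.6 Proof of Corollary 2

The first statement follows from Theorem 3 i) and the benchmark of Section 5. For the others, add to that benchmark a data set of probability $s^{-2}$ on which both classifiers have accuracy $0.5$. The result is regular, and by (1) it satisfies $H_0$ for $C=C_2$. With probability at least $1-1/s$, the sample misses the new data set. It therefore suffices to show that the tests reject with probability tending to one in the original benchmark.

The statistic $d_s$ of [1] is the infimum of the average utility of $C_1$ minus that of $C_2$. The infimum runs over representations of the observed values together with $0$ and $1$, normalized by $u(0)=0$ and $u(1)=1$. Consider the function with values $(0,40,50,62,73)/73$ at $(0,0.6,0.69,0.9,1)$. The ten positive differences
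$$0.09,\ 0.1,\ 0.21,\ 0.3,\ 0.31,\ 0.4,\ 0.6,\ 0.69,\ 0.9,\ 1$$
receive the increments $10,11,12,22,23,33,40,50,62,73$, each divided by $73$. These increase strictly, so the function is a representation. By the law of large numbers,
$$d_s\le\frac{62+2\cdot40-3\cdot50}{3\cdot73}+o_P(1)=-\frac8{219}+o_P(1).$$

Let $d_I$ be the statistic for a uniformly random split $I$ of the $2s$ pooled values into two halves. Only three distinct values occur. For each of them, the difference between its relative frequencies in the two halves has conditional mean zero and variance at most $1/s$. Since $0\le u\le1$, Chebyshev's inequality shows that the share of splits with $d_I\ge-0.01$ tends to one, uniformly in the sample.

The static test rejects if $d_s$ lies below the lower $\alpha$-quantile of the $d_I$. The robustified test rejects if $d_I-d_s>2k/(s-k)$ for a share of at least $1-\alpha$ of the splits. For $k\le s/100$, we have
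$$\frac{2k}{s-k}\le\frac2{99}<\frac8{219}-0.01 .$$
Both tests thus reject with probability tending to one. $\square$
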